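# Learning OOMs from a Single Sequence under Non-Sequential Missingness at Random

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing methods for learning observable operator models (OOMs) from incomplete data assume that missingness is decided in temporal order. Liu (2018) left open what happens without such an order. We allow any unknown mechanism that is missing at random for the sequence as a whole, provided that each symbol has a conditional probability of being observed that is bounded below. We construct a frequency estimator that is consistent, from one sequence and uniformly over these mechanisms, for every ergodic OOM and every stationary ergodic process with finite past–future mutual information. For regular hidden Markov models, maximum likelihood attains the rate $n^{-1/2}$. A restriction on memory is necessary: no estimator is consistent for all ergodic processes, however small the probability of a missing value.

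## 1 Introduction

OOMs describe stochastic processes by products of matrices (Jaeger, 2000). They include hidden Markov models (HMMs), and spectral methods learn them from estimates of word probabilities (Hsu et al., 2012; Thon and Jaeger, 2015). When values are missing, the difficulty lies in obtaining these estimates.

Thon (2017, Chapter 7) gave a spectral method that is consistent, under further conditions, when missingness is independent of the process. Liu (2018) studied values that are *always missing sequentially at random* (AMSAR), so that missingness may depend on the observed past. That report closes by noting that AMSAR is unsuitable for data without a time structure, such as gene sequences, and leaves this case open.

Two cautions apply to Liu's consistency claim, which we do not use. Hiding every symbol is AMSAR, so some positivity condition is needed. Also, if symbols are hidden independently with probability $p$, the counting estimator in Section 3.3 of that report converges to $(1-p)^{|w|}$ times the probability of the word $w$.

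The order-free counterpart of AMSAR is Rubin's (1976) *missing at random* (MAR). It includes mechanisms that cannot be implemented by inspecting symbols one at a time in any adaptive order (Gill et al., 1997; Robins and Gill, 1997). For independent records, Gill et al. studied nonparametric maximum likelihood under MAR, and Chérief-Abdellatif and Näf (2026) and Zou et al. (2026) obtained nonparametric rates. A single sequence, however, is one record. Cutting it into blocks does not reduce the problem to that theory, since the restriction of a MAR mechanism to a block need not be MAR. Likelihood methods are used for incomplete HMM data (Yeh et al., 2012), but we know of no consistency theorem for them from one sequence under general MAR.

Under MAR and positivity, with no stationarity, locality or model for the mechanism, we prove the following.

1. One frequency estimator is consistent for all ergodic OOMs and all stationary ergodic processes with finite past–future information (Theorem 3.9). It gives a consistent spectral algorithm.
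2. For HMMs under the classical conditions of Baum and Petrie (1966), maximum likelihood is $\sqrt n$-consistent (Theorem 4.2).
3. No estimator is consistent for all stationary ergodic processes (Theorem 5.1).

The positive results rest on two facts. Under MAR, a model that switches between explanations from block to block can gain only a bounded amount of log-likelihood per block. Under positivity, revealing a few more symbols in each long block hardly changes the empirical distribution of the blocks. We may therefore reason as if these symbols had been revealed, and they refute false explanations. The comparison of a gain inside a block with a bounded boundary cost follows Imry and Ma (1975) and Aizenman and Wehr (1990).

### 1.1 Notation

Let $\Sigma$ be an alphabet of $s$ symbols, and let $\emptyset$ denote a missing value. We identify an observation $o\in(\Sigma\cup\{\emptyset\})^n$ with the set of words $x\in\Sigma^n$ that agree with it, and write $H(o)=\sum_{x\in o}H(x)$. An observation is *complete* if it contains no $\emptyset$. For a nonempty word $w$, let $a_w(x)$ be the number of occurrences of $w$ in $x$ divided by $|x|$. Relative entropy and total variation distance are written KL and TV. Logarithms are natural.

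## 2 Background

Let $P$ be the law of $X=(X_t)_{t\ge1}$, and $P_n$ the law of $X_{1:n}$. The process is *asymptotically mean stationary* (AMS) if the Cesàro averages of its shifts converge on every event to a measure $\bar P$. Asymptotically stationary processes are AMS. If $P$ is also ergodic, then $\bar P$ is stationary and ergodic (Gray, 2009). Our target is $\bar P$.

**Definition 2.1** (OOM). The process is a *$d$-dimensional OOM* if $P(x_1\cdots x_n)=\sigma\tau_{x_n}\cdots\tau_{x_1}\omega$ for a row vector $\sigma$, $d\times d$ matrices $\tau_a$ and a column vector $\omega$.

**Definition 2.2** (Memory cost). Given distributions $\Pi_L$ on $\Sigma^L$, put
$$C_L=\sup_N N^{-1}\,\mathrm{KL}(P_{NL}\,\|\,\Pi_L^{\otimes N}).$$
The process has *bounded memory cost* if the $\Pi_L$ can be chosen so that $C=\sup_L C_L<\infty$.

**Lemma 2.3.** *Every OOM has bounded memory cost. So does every stationary process with finite mutual information between past and future.*

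*Proof.* For a $d$-dimensional OOM, the conditional laws of the next $L$ symbols given a finite past span a space of dimension at most $d$. Choose a basis of maximal volume from their closure. By Cramer's rule, each conditional law has coefficients in $[-1,1]$ in this basis. It is therefore at most $d\,\Pi_L$, where $\Pi_L$ is the average of the basis. Hence $C\le\log d$.

For a stationary process with entropy rate $h$, take $\Pi_L=P_L$. Then $C_L\le \mathrm{Ent}(X_{1:L})-Lh$, and the right side increases to the past–future mutual information (Crutchfield and Feldman, 2003). ∎

## 3 Spectral Learning for OOMs under Non-Sequential Missingness

### 3.1 The Missingness Mechanisms

**Definition 3.1** (Positive MAR). A *MAR mechanism* of length $n$ is a function $g\ge0$ on observations with
$$\sum_{o\ni x}g(o)=1\qquad\text{for every }x\in\Sigma^n .$$
Given $X_{1:n}=x$, it produces the observation $O=o\ni x$ with probability $g(o)$. It is *$\kappa$-positive* if $g(o')\ge\kappa g(o)$ whenever $o'$ results from $o$ by replacing one $\emptyset$ with a symbol. For $\kappa>0$, let $\mathcal G_n(\kappa)$ be the set of these mechanisms.

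This is "everywhere MAR" in the terminology of Seaman et al. (2013), required also at words of probability zero. Let $M_t=1$ if position $t$ is missing and $M_t=0$ otherwise. Positivity says that
$$\mathbb P\big(M_t=0\mid X,\ (M_u)_{u\ne t}\big)\ge\kappa/(1+\kappa),$$
a condition known in percolation as insertion tolerance. Mechanisms of different lengths need not be related.

The law of $O$ is $P(o)g(o)$, and the law of $X_{1:n}$ given $O=o$ is $P_n(\cdot\mid o)$. Mixtures preserve both MAR and $\kappa$-positivity. So does revealing a fixed set of additional positions, because the observations that lead to a given result are determined by that result.

### 3.2 The Learning Algorithm

Let $K_n$ be the largest integer with $K_n!\le\sqrt{\log n}$, and let $n'$ be the largest multiple of $K_n!$ not exceeding $n$. At *scale* $j\le K_n$, we cut the first $n'$ positions into $N=n'/L$ blocks of length $L=j!$. The blocks of $X$ and $O$ are written $X_b$ and $O_b$.

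> **Algorithm 1.**
>
> **INPUT:** one observation $O$ of length $n$.
>
> **PARAMETER** (step 3 only): a dimension $r$ and finite sets $\mathcal C,\mathcal Q$ of characteristic and indicative words.
>
> 1. For each $j\le K_n$, let $\hat H_j$ maximize $\sum_b\log H(O_b)$ over distributions $H$ on $\Sigma^{j!}$.
> 2. Put $\hat f_n(w)=K_n^{-1}\sum_{j\le K_n}\sum_x\hat H_j(x)a_w(x)$, with value $1$ at the empty word.
> 3. Form $\hat F=[\hat f_n(qc)]_{c,q}$ and $\hat F_a=[\hat f_n(qac)]_{c,q}$. Let $\hat U$ hold the top $r$ left singular vectors of $\hat F$.
>
> **OUTPUT:** $\hat\sigma=[\hat f_n(q)]_q(\hat U^\top\hat F)^\dagger$, $\ \hat\tau_a=\hat U^\top\hat F_a(\hat U^\top\hat F)^\dagger$, $\ \hat\omega=\hat U^\top[\hat f_n(c)]_c$.

Step 1 is a concave maximization in $n^{o(1)}$ variables. The estimator $\hat f_n$ needs no knowledge of $g$, $\kappa$ or $C$. We use the usual self-consistency property of such maximizers (Turnbull, 1976).

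**Lemma 3.2.** *Let $\nu$ be a distribution on observations, and let $H$ maximize $\sum_o\nu(o)\log H(o)$. Then $\sum_{o\ni x}\nu(o)/H(o)\le1$, with equality if $H(x)>0$. For every set $F$ of words, distribution $\Pi$ and $\lambda>0$,*
$$H(F)\le\nu\{o:H(F\cap o)>\lambda\Pi(o)\}+\lambda. \tag{1}$$

*Proof.* The first assertion is the first-order optimality condition. It gives $H(F)=\mathbb E_\nu[H(F\cap o)/H(o)]$ and $\mathbb E_\nu[\Pi(o)/H(o)]\le1$. Split the first expectation according to the event in (1). ∎

### 3.3 Theoretical Analysis of the Frequency Estimator

**Assumption 3.3.** The process is ergodic and AMS, and has bounded memory cost.

In this subsection, $o(1)$ terms vanish as $n\to\infty$, uniformly over mechanisms and scales. Note that $(2s)^L=n^{o(1)}$ and $N=n^{1-o(1)}$. We write $\Pi=\Pi_L$.

We first show that no blockwise model fits MAR data much better than $\Pi$.

**Lemma 3.4.** *Let $O$ arise from any MAR mechanism. Fix a partition of the blocks into at most $2^L$ classes, and put*
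$$\Gamma=\sup\frac1N\sum_b\log\frac{H_b(O_b)}{\Pi(O_b)},$$
*where the supremum is over subprobability measures $H_b$ on $\Sigma^L$ that depend only on the class of $b$. Then $\Gamma\ge0$ and $\mathbb E\Gamma\le C_L+o(1)$.*

*Proof.* Taking $H_b=\Pi$ gives $\Gamma\ge0$. Following Shtarkov (1987), put $S(x)=\sup\prod_bH_b(x_b)$ for $x\in\Sigma^n$. Words with the same block counts in each class have the same maximizer, so
$$\sum_xS(x)\le Z:=(N+1)^{(2s)^L}s^{\,n-n'}.$$
Extend $\Pi^{\otimes N}$ to a law $\tilde\Pi$ on $\Sigma^n$ using the conditional law under $P$ of the last $n-n'$ symbols. Then $N\Gamma\le\log(S(O)/\tilde\Pi(O))$. By MAR,
$$\mathbb E\left[\frac{S(O)}{\tilde\Pi(O)}\,\frac{\tilde\Pi(X_{1:n})}{P(X_{1:n})}\right]\le\sum_og(o)S(o)=\sum_xS(x)\le Z .$$
Jensen's inequality gives $N\,\mathbb E\Gamma\le\log Z+NC_L$. ∎

Fix a word $w$ and numbers $\delta,\lambda\in(0,1)$. At scale $j$, define
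$$F=\{x\in\Sigma^L:|a_w(x)-\bar P(w)|>3\delta\},$$
$$\Phi_j(O)=\sup_H\frac1N\#\{b:H(F\cap O_b)>\lambda\Pi(O_b)\},$$
where $H$ ranges over distributions on $\Sigma^L$. Thus $\Phi_j$ is the largest fraction of blocks that can be explained by words with the wrong frequency. By (1), our task is to show that it is small.

Let $\beta_j$ be the expected fraction of blocks with $|a_w(X_b)-\bar P(w)|>\delta$. For $m\ge|w|$, the frequency in a block differs by at most $|w|/m+3m/L$ from the average frequency in the windows of length $m$ that start in it. Hence
$$\delta\beta_j\le\bar{\mathbb E}\,|a_w(X_{1:m})-\bar P(w)|+|w|/m+3m/L+o(1).$$
By the ergodic theorem, $\beta_j\to0$ as $j$ and $n$ tend to infinity.

**Definition 3.5** (Probe). An *$\varepsilon$-probe* is a random set $J\subseteq\{1,\dots,L\}$ together with a function $\hat a$ such that $\mathbb P(|\hat a(J,x_J)-a_w(x)|>\delta)\le\varepsilon^2$ for every $x\in\Sigma^L$.

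**Lemma 3.6.** *Let $J_1,\dots,J_N$ be independent copies of an $\varepsilon$-probe, independent of $X$, with $\varepsilon<\lambda$. Suppose that, given these sets, $O$ arises from a MAR mechanism that always observes $J_b$ in block $b$. Then, for large $n$,*
$$\mathbb E\Phi_j(O)\le\beta_j+2\varepsilon+\frac{C_L+1}{\log(\lambda/\varepsilon)}+o(1).$$

*Proof.* Let $E_J$ be the set of words on which the probe errs by more than $\delta$. Given $H$, call block $b$ *bad* if

- $|a_w(X_b)-\bar P(w)|>\delta$, or
- $X_b\in E_{J_b}$, or
- $H(E_{J_b})>\varepsilon$.

The first two conditions do not involve $H$, and have expected frequencies at most $\beta_j$ and $\varepsilon^2$. By Markov's inequality, $\mathbb P(H(E_J)>\varepsilon)\le\varepsilon$. The third condition therefore has frequency at most $\varepsilon$ plus the TV distance between the empirical and true laws of $J$, simultaneously for all $H$. That distance has expectation $o(1)$.

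If $b$ is not bad, the probe value is within $2\delta$ of $\bar P(w)$. All words in $O_b$ have this same probe value, so $F\cap O_b\subseteq E_{J_b}$.

Put $H_b=\frac12\Pi+\frac1{2\varepsilon}H(\cdot\cap E_{J_b})$ if $H(E_{J_b})\le\varepsilon$, and $H_b=\frac12\Pi$ otherwise. The ratio $H_b(O_b)/\Pi(O_b)$ is always at least $1/2$. It is at least $\lambda/(2\varepsilon)$ on each block that is not bad and satisfies $H(F\cap O_b)>\lambda\Pi(O_b)$. The fraction of such blocks is thus at most $(\Gamma+\log2)/\log(\lambda/\varepsilon)$, where blocks are classified by $J_b$. Apply Lemma 3.4 conditionally on the probes. ∎

The actual data need not contain a probe, so we add one in the analysis only. Fix $L_0=j_0!$ and an integer $k$. At scale $j>j_0$, divide each block into *cells* of length $L_0$. Independently of everything else, draw $k$ cells in each block, uniformly with replacement, and reveal them. Call the result $O^+$. Let $\Delta_j$ be the TV distance between the empirical distributions of the $O_b$ and of the $O_b^+$.

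The next lemma is the only place where positivity is used.

**Lemma 3.7.** *There is a constant $c=c(\kappa,k,L_0)$ such that, for all $K\le K_n$ and $g\in\mathcal G_n(\kappa)$,*
$$\frac1K\sum_{j_0<j\le K}\mathbb E\Delta_j\le cK^{-1/4}+o(1).$$

*Proof.* Put $\eta=\min\{\kappa/(1+\kappa),1/2\}$.

*Step 1: the empirical distribution inherits positivity.* Let $\hat\mu$ be the empirical distribution of the $N$ blocks of $(X,M)$ at scale $K$. Let $y$ be a block value with position $t$ missing, and let $y'$ be the same value with $t$ revealed.

Condition on $X$ and on all indicators except those at position $t$ of each block. Each remaining indicator is $0$ with probability at least $\eta$, given the earlier ones. By the Azuma–Hoeffding inequality,
$$\hat\mu(y')\ge\eta\hat\mu(y)-N^{-1/3}$$
except with probability $\exp(-2N^{1/3})$. With probability $1-o(1)$ this holds for all such pairs.

On that event, let $\mu$ be the distribution proportional to $\hat\mu+2N^{-1/3}$. It is within $o(1)$ of $\hat\mu$ in TV, and $\mu(y')\ge\eta\mu(y)$ for all pairs.

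*Step 2: revealing one cell.* Expectations and norms in this step refer to $\mu$. Let $\rho_i$ be the map that reveals cell $i$. The image of $\mu$ under $\rho_i$ has a density $W_i\le B:=(1+1/\eta)^{L_0}$.

Let $W_{i,j}$ be the conditional expectation of $W_i$ given the scale-$j$ block that contains cell $i$. For any function $\varphi$ of that block,
$$\mathbb E[W_{i,j}\varphi]=\mathbb E[\varphi\circ\rho_i]. \tag{2}$$
The blocks are nested, so $W_{i,j}$ is a martingale in $j$. Hence $e_{i,j}=\|W_{i,j}-W_{i,j-1}\|_2$ satisfies
$$\sum_{j>j_0}e_{i,j}^2\le\mathbb EW_i^2\le B. \tag{3}$$

Fix a block at scale $j$. Let $A$ and $A'$ be the averages of $W_{i,j}$ and $W_{i,j-1}$ over its cells. Both have mean $1$, and $A$ is the density of the law of this block after a random cell is revealed.

The function $A'$ is an average of $j$ functions with values in $[0,B]$, each depending on a different sub-block. Revealing one cell therefore changes it by at most $B/j$. By (2), $\mathbb E[AA']\le1+B/j$. Since $\|A\|_2\le\sqrt B$,
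$$\mathbb E(A-1)^2=\mathbb E[AA']-1+\mathbb E[A(A-A')]\le B/j+\sqrt B\ \operatorname{avg}_ie_{i,j}.$$
Average over the blocks, sum over $j$ and divide by $K$. By (3) and Cauchy–Schwarz, the result is at most $3B/\sqrt K$.

Let $\mu_j$ be the average of the scale-$j$ marginals of $\mu$, and let $\mathsf R$ be the kernel that reveals a random cell. By convexity,
$$\frac1K\sum_{j_0<j\le K}\mathrm{TV}(\mu_j,\mathsf R\mu_j)\le\sqrt B\,K^{-1/4}.$$

*Step 3: revealing $k$ cells.* Kernels contract TV, so $\mathrm{TV}(\mu_j,\mathsf R^k\mu_j)\le k\,\mathrm{TV}(\mu_j,\mathsf R\mu_j)$. The empirical distribution before revealing is within $o(1)$ of $\mu_j$. The cells are drawn independently across blocks, so the empirical distribution afterwards is within expected distance $\sqrt{(2s)^L/N}+o(1)$ of $\mathsf R^k\mu_j$. Finally, an observed block is a function of the corresponding block of $(X,M)$. ∎

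**Proposition 3.8.** *Under Assumption 3.3, for every $\gamma>0$ there are $K_0$ and $n_0$ such that*
$$\frac1K\sum_{j\le K}\mathbb E\Phi_j(O)\le\gamma$$
*whenever $n\ge n_0$, $K_0\le K\le K_n$ and $g\in\mathcal G_n(\kappa)$.*

*Proof.* Choose $\varepsilon<\lambda$ with $2\varepsilon+(C+1)/\log(\lambda/\varepsilon)\le\gamma/2$. Choose $L_0\ge2|w|/\delta$, and $k$ with $2e^{-k\delta^2/2}\le\varepsilon^2/2$.

Estimate $a_w(x)$ by the average of $a_w$ over the revealed cells. The average over all cells is within $\delta/2$ of $a_w(x)$, and a cell is drawn twice with probability at most $k^2L_0/L$. By Hoeffding's inequality, this is an $\varepsilon$-probe for all large $j$. Lemma 3.6 therefore gives
$$\mathbb E\Phi_j(O^+)\le\beta_j+\gamma/2+o(1).$$
Since $\Phi_j$ is a supremum of empirical probabilities, $\Phi_j(O)\le\Phi_j(O^+)+\Delta_j$. Average over $j$, using Lemma 3.7 and $\beta_j\to0$. The finitely many small scales contribute $O(1/K)$. ∎

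Bounded memory cost is what allows $k$ to be chosen independently of the scale.

### 3.4 Theoretical Analysis of Algorithm 1

**Theorem 3.9.** *Under Assumption 3.3, for every word $w$ and every $\kappa>0$,*
$$\lim_{n\to\infty}\ \sup_{g\in\mathcal G_n(\kappa)}\mathbb E\,|\hat f_n(w)-\bar P(w)|=0 .$$
*In particular, this holds for every ergodic AMS OOM, and for every stationary ergodic process with finite past–future mutual information.*

*Proof.* Apply (1) to the empirical distribution of the blocks. It gives $\hat H_j(F)\le\Phi_j(O)+\lambda$, so
$$|\hat f_n(w)-\bar P(w)|\le3\delta+\lambda+\frac1{K_n}\sum_{j\le K_n}\Phi_j(O).$$
Use Proposition 3.8 and let $\delta,\lambda\to0$. The special cases follow from Lemma 2.3. ∎

For a $d$-dimensional OOM, the Hankel matrix of $\bar P$ is a limit of matrices of rank at most $d$. It therefore has some rank $r\le d$.

**Corollary 3.10.** *Let $P$ be an ergodic AMS OOM, and suppose that $[\bar P(qc)]_{c\in\mathcal C,q\in\mathcal Q}$ has this rank $r$. Then, for every word $x_1\cdots x_m$, the output of Algorithm 1 satisfies*
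$$\hat\sigma\hat\tau_{x_m}\cdots\hat\tau_{x_1}\hat\omega\to\bar P(x_1\cdots x_m)$$
*in probability, uniformly over $\mathcal G_n(\kappa)$.*

*Proof.* With exact probabilities as input, step 3 returns an OOM for $\bar P$ (Thon and Jaeger, 2015). The displayed product depends on $\hat U$ only through its column space. At the exact input this space varies continuously, and $\hat U^\top\hat F$ has full row rank. The product is thus continuous there in finitely many values of $\hat f_n$. ∎

## 4 The Parametric Rate for HMMs

Theorem 3.9 gives no useful rate. For regular HMMs, the same lemmas show that positive MAR missingness costs at most a constant factor.

**Assumption 4.1.** For $\theta$ in a compact Euclidean set $\Theta$, a hidden chain on $d$ states satisfies
$$\mathbb P(Z_t=z',X_t=a\mid Z_{t-1}=z)=\tau_a(\theta)_{z'z}.$$
These entries are strictly positive and $C^3$ in a neighborhood of $\Theta$. Let $P_\theta$ be the law of $X$ when $Z_0$ is uniform. The true value $\theta_*$ is interior, and $\bar P_\theta\ne\bar P_{\theta_*}$ for $\theta\neq\theta_*$. The Fisher information of $X_{1:L}$ at $\theta_*$ is at least $cL\,I$ for some $c>0$ and all large $L$.

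All of these conditions concern the process without missing values.

**Theorem 4.2.** *Under Assumption 4.1, let $\hat\theta_n$ maximize $\Lambda(\theta)=\log P_\theta(O)$. Then, for every $\kappa>0$ and any true law of $Z_0$,*
$$\lim_{A\to\infty}\ \limsup_{n\to\infty}\ \sup_{g\in\mathcal G_n(\kappa)}\mathbb P\big(\sqrt n\,|\hat\theta_n-\theta_*|>A\big)=0 .$$

*Proof.* Any initial law is at most $d$ times the uniform one, so we may take $Z_0$ uniform. For the same reason, Assumption 3.3 holds with $\Pi_L=P_L$ and $C\le\log d$.

Given $X\in o$, the hidden chain is Markov. Its forward and backward kernels satisfy a Doeblin condition uniformly in $o$ and $\theta$, because the entries of every $\tau_a$ and of $\sum_a\tau_a$ are bounded below. We use the following standard consequences (see Cappé et al., 2005, Section 4.3). The first two concern bounded functions of $(Z_{t-1},X_t,Z_t)$.

- **(F1)** Conditional joint cumulants of orders two and three decay exponentially in the largest gap between the times. In particular, the third derivatives of $\Lambda$ are $O(n)$.
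- **(F2)** A conditional expectation at time $t$ can be computed from the observations in an interval containing $t$, with an error exponentially small in the distance from $t$ to the ends.
- **(F3)** $\log P_\theta(O)=\sum_b\log P_\theta(O_b)+O(N)$.

Constants in $O(\cdot)$ are independent of $L$, $L_0$ and the mechanism. Each step below uses one scale from a finite range that does not depend on $n$ or $g$. Fix $\gamma>0$.

*Step 1: consistency.* By compactness, it suffices to exclude a neighborhood $V$ of each $\theta_0\ne\theta_*$. Choose $w$, $\delta$ and $V$ so that $|\bar P_\theta(w)-\bar P_{\theta_*}(w)|>4\delta$ on $V$. By Chebyshev's inequality, $P_\theta(X_{1:L}\notin F)\le\zeta_L$ on $V$, for some positive $\zeta_L\to0$.

Let $\Gamma$ be as in Lemma 3.4, with one class. There is an $A_0$, independent of $L$, with $\mathbb P(\Gamma+\log2>A_0)\le\gamma$ for large $n$. Outside this event, let $H$ be the law of $X_{1:L}$ under any $\theta\in V$. Use the measures $(\Pi+H)/2$ and $(\Pi+\zeta_L^{-1}H(\cdot\setminus F))/2$ in the definition of $\Gamma$. For $\zeta_L<\lambda$, they give
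$$\frac1N\sum_b\log^+\frac{H(O_b)}{\Pi(O_b)}\le A_0,\qquad
\frac1N\#\{b:H(O_b\setminus F)>\lambda\Pi(O_b)\}\le\frac{A_0}{\log(\lambda/\zeta_L)}.$$

For fixed $\lambda<1/2$, apply Proposition 3.8 with a large fixed $K$. It provides a scale $j\in(K/2,K]$ at which the last bound is at most $1/4$ and $\mathbb P(\Phi_j>1/4)\le\gamma$. So with probability at least $1-2\gamma$, for every $\theta\in V$, at least half the blocks satisfy $H(O_b)\le2\lambda\Pi(O_b)$. By (F3),
$$\sup_{\theta\in V}\frac{\Lambda(\theta)-\Lambda(\theta_*)}N\le A_0+\tfrac12\log(2\lambda)+O(1).$$
This is negative for small $\lambda$. Hence $\hat\theta_n\to\theta_*$ in probability, uniformly in $g$.

*Step 2: the observed information.* Put $\xi_t=\nabla\log\tau_{X_t}(\theta_*)_{Z_tZ_{t-1}}$. These are bounded martingale differences. Write $\xi_I=\sum_{t\in I}\xi_t$ for a set of times $I$, and $S_b=\mathbb E[\xi_b\mid O]$ for a block $b$. The formula of Louis (1982) reads
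$$-\nabla^2\Lambda(\theta_*)=\mathbb E\Big[-\sum_t\nabla^2\log\tau_{X_t}(\theta_*)_{Z_tZ_{t-1}}\,\Big|\,O\Big]-\operatorname{Var}\Big(\sum_t\xi_t\,\Big|\,O\Big).$$
The sum in the first term differs from $\sum_b\xi_b\xi_b^\top$ by $o(n)$ in $L^1$, by the information identity and the law of large numbers. Conditioning preserves this bound. By (F1), the variance equals $\sum_b\operatorname{Var}(\xi_b\mid O)+O(N)$. Thus
$$-\frac1N\nabla^2\Lambda(\theta_*)=\frac1N\sum_bS_bS_b^\top+O(1)+o_P(1). \tag{4}$$

*Step 3: the block scores are large.* Form $O^+$ by revealing one random cell $J_b$ in each block. Let $S_b^+$ and $T_b$ be the conditional expectations of $\xi_b$ and $\xi_{J_b}$, given $O^+$ and the chosen cells. Put $\mathrm{sc}(o)=\nabla\log P_{\theta_*}(o)$. By (F2),
$$S_b=\mathrm{sc}(O_b)+O(1),\qquad S_b^+=\mathrm{sc}(O_b^+)+O(1),$$
$$T_b=\mathrm{sc}(X_{J_b})+O(1),\qquad \mathrm{sc}(O_b^+)=\mathrm{sc}(O_b)+O(L_0).$$

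For large $L_0$, the Fisher information assumption and the law of large numbers give
$$N^{-1}\textstyle\sum_bT_bT_b^\top\succeq c_1L_0I \tag{5}$$
with probability $1-o(1)$, where $c_1>0$ is independent of $L_0$ and $L$. Here we use that the stationary hidden law is at least a constant times the uniform law.

The matrices $\xi_{J_b}(\xi_b-\xi_{J_b})^\top$ have mean zero, so their average tends to zero in $L^1$. The conditional covariance of their two factors is $O(1)$ by (F1). Hence
$$N^{-1}\textstyle\sum_bT_b(S_b^+-T_b)^\top=O(1)+o_P(1). \tag{6}$$

By Lemma 3.7 with a large fixed $K$, some scale has $\Delta_j\le L_0^{-4}$ with probability at least $1-\gamma$. On this event, all but a fraction $L_0^{-4}$ of the $O_b^+$ can be matched injectively with identical blocks of $O$.

Project all vectors onto an arbitrary unit vector. Let $a$ and $v$ be the root mean squares over $b$ of $\mathrm{sc}(O_b)$ and $T_b$. Apply Cauchy–Schwarz separately to the matched and unmatched blocks, using $|T_b|=O(L_0)$ on the latter:
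$$\frac1N\sum_bT_b\,\mathrm{sc}(O_b^+)\le va+O(L_0)\,L_0^{-2}\big(a+O(L_0)\big).$$
With (6), this gives $v^2\le va+O(v+a+1)$. By (5), $v\ge\sqrt{c_1L_0}$, so $a\ge c_2\sqrt{L_0}-1$ for a constant $c_2>0$.

The bound holds for all directions simultaneously. Take $L_0$ so large that the sum in (4) exceeds the $O(1)$ term by $2I$. Then $-\nabla^2\Lambda(\theta_*)\succeq NI\succeq c_3nI$ with probability at least $1-\gamma-o(1)$, where $c_3>0$ is independent of $n$ and $g$.

*Step 4: the rate.* Taylor's formula, with $h=\hat\theta_n-\theta_*$, gives
$$0\le|\nabla\Lambda(\theta_*)|\,|h|-\tfrac12c_3n|h|^2+O(n|h|^3).$$
By Step 1 the cubic term is negligible. Finally, $\nabla\Lambda(\theta_*)=\mathbb E[\sum_t\xi_t\mid O]$ has second moment $O(n)$. ∎

## 5 The Necessity of a Memory Condition

**Theorem 5.1.** *Let $\Sigma=\{0,1\}$, and let $\kappa>0$ be arbitrarily large. No sequence of estimators converges in probability to $P(X_1=1)$ for every stationary ergodic $P$ and every sequence $g_n\in\mathcal G_n(\kappa)$.*

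The process will consist of noisy codewords, and the mechanism will bias the observations using the codeword. This is compatible with MAR when the code rate is below a threshold, and it misleads the likelihood when the rate is above that threshold. We arrange both at once, for two nearby missing rates, so that the construction can be repeated indefinitely. The idea of a secret shared by process and mechanism goes back to Robins and Ritov (1997). The code estimates are of the kind used by Shannon (1948) and Wyner (1975).

### 5.1 Noisy Codes

Write $\operatorname{mean}$ for the fraction of ones in a word, or for its expectation under a distribution.

Let $\nu$ be a law on observations that charges every complete word. Then $\sum_o\nu(o)\log Q(o)$ has a unique maximizer $Q(\nu)$, which has full support. By Lemma 3.2, $g_\nu=\nu/Q(\nu)$ is a MAR mechanism, as observed by Gill et al. (1997). By concavity this property characterizes $Q(\nu)$, so $Q(\cdot)$ respects products. If $\nu(o')\ge\kappa\nu(o)$ whenever $o'$ reveals one more symbol than $o$, then $g_\nu$ is $\kappa$-positive.

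Fix $\alpha\in(0,1/2)$ with $(1-2\alpha)/(32e\alpha)\ge\kappa$. For $c\in\{0,1\}^m$, let $P_c$ flip each bit of $c$ independently with probability $1/4$. For $q\in[0,1]$, let the mechanism $g_c^q$ hide each position $t$ independently with probability $(1-q)\alpha(1+c_t)$. For a distribution $\pi$ on $\{0,1\}^m$, define
$$P_\pi=\sum_c\pi(c)P_c,\qquad\nu_\pi^q(o)=\sum_c\pi(c)P_c(o)g_c^q(o),\qquad Q_\pi^q=Q(\nu_\pi^q),$$
$$\operatorname{gap}(\pi)=\operatorname{mean}P_\pi-\operatorname{mean}Q_\pi^0,\qquad R^q(\pi)=\min_Q\sum_c\pi(c)\,\mathrm{KL}(P_cg_c^q\,\|\,Qg_c^q).$$
The minimum is attained at $Q_\pi^q$, and $R^1(\pi)$ is the mutual information between $c$ and $X$. For the uniform distribution on one bit, the gap is $\alpha/(8-12\alpha)>\alpha/8$.

If $\operatorname{gap}(\pi)>0$, then $\pi$ is not a point mass, and
$$R^0(\pi)<R^q(\pi)\qquad\text{for }0<q\le1. \tag{7}$$
Indeed, $g_c^q$ is $g_c^0$ followed by revealing each hidden symbol with probability $q$. With positive probability everything is first hidden and then revealed. By the chain rule, each divergence therefore increases by at least a positive multiple of $\mathrm{KL}(P_c\|Q)$, and these cannot all vanish.

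Let $\mathcal S(\pi)$ be the stationary ergodic process obtained by concatenating independent blocks from $P_\pi$ and shifting uniformly. Processes carry the weak topology. A *random code* $D$ of length $\ell$ and rate $r$ is the empirical distribution of $\lceil e^{\ell r}\rceil$ independent draws from $\pi^{\otimes\ell}$.

We need one Chernoff bound. If independent nonnegative terms are each at most $e^{-\gamma\ell}$, and their sum has mean at most $e^{-\gamma\ell}$, then
$$\mathbb P(\text{sum}>1/\ell)\le\exp(2-e^{\gamma\ell}/\ell). \tag{8}$$
This permits a union bound over all $2^{\ell m}$ words.

**Lemma 5.2.** *Fix $\pi$ and $q$, and let $\ell\to\infty$.*

*(a) If $\nu_\ell$ charges all complete words and $\mathrm{TV}(\nu_\ell,(\nu_\pi^q)^{\otimes\ell})\to0$, then $\operatorname{mean}Q(\nu_\ell)\to\operatorname{mean}Q_\pi^q$.*

*(b) For a random code of rate $r>R^0(\pi)$, we have $\operatorname{gap}(D)\to\operatorname{gap}(\pi)$ and $\mathcal S(D)\to\mathcal S(\pi)$ in probability, and $R^0(D)\le\ell R^0(\pi)+o_P(\ell)$.*

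*Proof.* In (b), take $q=0$ and $\nu_\ell=\nu_D^0$. In both parts put $\nu=\nu_\pi^q$ and $Q=(Q_\pi^q)^{\otimes\ell}$. Fix $\delta>0$, and call $x$ *far* if $|\operatorname{mean}x-\operatorname{mean}Q|>\delta$.

Given $x$, under the mechanism $g_\nu^{\otimes\ell}$, the statistic
$$Y(o)=\frac1\ell\sum_{j\le\ell}\mathbf 1\{o_j\text{ complete}\}\frac{\operatorname{mean}o_j}{g_\nu(o_j)}$$
is an average of independent bounded terms and has expectation $\operatorname{mean}x$. Let $\mathcal T=\{o:|Y(o)-\operatorname{mean}Q|\le\delta/2\}$. Then $\nu^{\otimes\ell}(\mathcal T)\to1$. By Hoeffding's inequality, there is a $\gamma>0$ such that every far $x$ satisfies
$$\sum_{o\ni x,\ o\in\mathcal T}\nu^{\otimes\ell}(o)/Q(o)\le e^{-\gamma\ell}. \tag{9}$$

It suffices to find $\nu'\le\nu_\ell$ of mass $1-o(1)$ with $\sum_{o\ni x}\nu'(o)/Q(o)\le1/\ell$ for all far $x$. By (1) and Markov's inequality, $Q(\nu_\ell)$ then gives the far words mass at most $o(1)+1/(\lambda\ell)+\lambda$, for every $\lambda>0$.

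For (a), take $\nu'=\min(\nu_\ell,\nu^{\otimes\ell})\mathbf 1_{\mathcal T}$. For (b), fix $r'\in(R^0(\pi),r)$ and take
$$\nu'(o)=\sum_cD(c)P_c(o)g_c^0(o)\,\mathbf 1\{o\in\mathcal T,\ P_c(o)\le e^{\ell r'}Q(o)\}.$$
Its expected mass tends to $1$ by the law of large numbers. Each codeword contributes at most $e^{-\ell(r-r')}$ to the required sum, and (9) bounds the mean of that sum. Apply (8).

The convergence of $\operatorname{mean}P_D$ and $\mathcal S(D)$ follows from the law of large numbers. So does the bound on $R^0(D)$, using $Q$ as a candidate in its definition. ∎

### 5.2 Proof of Theorem 5.1

Suppose that a consistent estimator exists. We prove the following claim.

> Let $\operatorname{gap}(\pi)>\alpha/8$, and let $\mathcal U$ be an open neighborhood of $\mathcal S(\pi)$. For arbitrarily large $n$, there are $\pi'$ and $g\in\mathcal G_n(\kappa)$ such that $\operatorname{gap}(\pi')>\alpha/8$, $\mathcal S(\pi')\in\mathcal U$, and the estimator errs by more than $\alpha/8$ with probability greater than $1/2$ under $(\mathcal S(\pi'),g)$.

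*Step 1: making $\pi$ decodable.* By (7), choose $r_0<R^1(\pi)$ and $\varepsilon\in(0,1/6)$ with $(1-6\varepsilon)r_0>R^0(\pi)$. Replace $\pi$ by a realization of a long random code of rate $r_0$. By Lemma 5.2(b) and Shannon's random coding theorem, we may keep the hypotheses of the claim and also assume the following:

- $\pi$ is uniform on a list of $V$ words of length $m$;
- a decoder $\operatorname{dec}:\{0,1\}^m\to\{1,\dots,V\}$ has average error at most $\varepsilon$;
- $R^0(\pi)<(1-6\varepsilon)\log V-\log2$.

By continuity of the unique maximizer, choose $q\in(0,1)$ with $\operatorname{mean}P_\pi-\operatorname{mean}Q_\pi^q>\alpha/8$. By (7), choose $r$ and $r'$ with
$$R^0(\pi)<r<r'<R^q(\pi),\qquad r<(1-6\varepsilon)\log V-\log2 .$$

*Step 2: a MAR mechanism that uses the codeword.* Let $D$ be a random code of length $\ell$ and rate $r$. Regard its codewords as uniform elements $u$ of $\{1,\dots,V\}^\ell$. Write $P_u$ and $g_u$ for the corresponding $P_c$ and $g_c^q$. Put $Q=(Q_\pi^q)^{\otimes\ell}$ and $p_0=(1-2\alpha)^m$, and define
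$$Y_u(o)=\sum_{j\le\ell}\frac{\mathbf 1\{o_j\text{ complete},\ \operatorname{dec}(o_j)\ne u_j\}}{g_{u_j}(o_j)},$$
$$\psi_u(o)=\min\Big\{1,\frac{P_u(o)}{e^{\ell r'}Q(o)}\Big\}\cdot\min\big\{1,e^{p_0(2\varepsilon\ell-Y_u(o))}\big\}.$$
Revealing one symbol multiplies $g_u$ by at least $(1-2\alpha)/(2\alpha)$. It multiplies the two factors of $\psi_u$ by at least $1/4$ and $1/e$. So it multiplies $g_u\psi_u$ by at least $4\kappa$.

Put $h_u(x)=\sum_{o\ni x}g_u(o)\psi_u(o)\le1$. Since $(\nu_\pi^q)^{\otimes\ell}/Q$ is a MAR mechanism, the mean of $h_u(x)$ over $u$ is at most $e^{-\ell r'}$.

Given $x$, under $g_u$, the statistic $Y_u$ is a sum of independent bounded terms. Its mean is the Hamming distance between $u$ and the blockwise decoding of $x$. If that distance is at least $3\varepsilon\ell$, Hoeffding's inequality makes $h_u(x)$ exponentially small in $\ell$. By (8), with probability tending to $1$, such codewords contribute at most $1/\ell$ in total, for every $x$. Call $D$ *good* in this case.

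Call a codeword *isolated* if no other is within distance $6\varepsilon\ell$. A given codeword fails to be isolated with probability at most $\lceil e^{\ell r}\rceil2^\ell V^{-(1-6\varepsilon)\ell}\to0$. At most one isolated codeword is within $3\varepsilon\ell$ of the decoding of $x$. For good $D$, the function
$$(1+1/\ell)^{-1}\sum_{u\text{ isolated}}g_u(o)\psi_u(o)$$
therefore sums to at most $1$ over $o\ni x$. Put the remaining mass on the complete observation $x$. This defines a $4\kappa$-positive MAR mechanism $G_D$. If $D$ is not good, let $G_D$ reveal everything.

Let $G_D^+$ be $G_D$ followed by revealing each position independently with probability $\ell^{-2}$. Put $\tilde\nu=\mathbb E_D[P_DG_D^+]$. We claim that
$$\mathrm{TV}(\tilde\nu,(\nu_\pi^q)^{\otimes\ell})\to0 .$$
The extra revealing has probability at most $m/\ell$. With $u$ the first codeword, both $\mathbb E_D[P_DG_D]$ and $(\nu_\pi^q)^{\otimes\ell}$ dominate the measure
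$$(1+1/\ell)^{-1}\,\mathbb E_D\big[\mathbf 1\{D\text{ good},\ u\text{ isolated}\}\,P_ug_u\psi_u\big].$$
Its mass tends to $1$, because $\psi_u=1$ with probability tending to $1$ by the law of large numbers. This proves the claim.

By Lemma 5.2(a), $\tilde Q=Q(\tilde\nu)$ satisfies $\operatorname{mean}\tilde Q\to\operatorname{mean}Q_\pi^q$. Revealing a symbol multiplies $P_D$ by at least $1/4$, so $g_{\tilde\nu}$ is $\kappa$-positive.

*Step 3: hiding the codes.* Draw independent codes $D_1,\dots,D_T$ and fair *pilot* bits $b_1,\dots,b_T$. Put $\pi'=\bigotimes_i(\delta_{b_i}\otimes D_i)$. Its factors, which we call *frames*, have length $m'=\ell m+1$. Let $n=Tm'$.

As $T\to\infty$ and then $\ell\to\infty$, we have $\mathcal S(\pi')\to\mathcal S(\pi)$ and $\operatorname{gap}(\pi')\to\operatorname{gap}(\pi)$ in probability. This follows from the law of large numbers, the product property of $Q(\cdot)$, and Lemma 5.2(b).

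For $X_{1:n}$ drawn from $\mathcal S(\pi')$, use the following mechanism.

1. Reveal each position independently with probability $\ell^{-2}$.
2. Choose, among the $n$ possible shifts, one that maximizes $\sum_i(2b_i-1)(2X_{t_i}-1)\mathbf 1\{t_i\text{ revealed}\}$. Here $t_i$ is the position of pilot $i$ under that shift.
3. According to this shift, reveal the pilots and the partial frames at the two ends. Apply $G_{D_i}$ to the rest of each whole frame, keeping the positions already revealed.

Given the set chosen in item 1, the shift is a function of observed symbols. The mechanism is therefore MAR and $\kappa$-positive.

Averaged over the codes and pilots, the sum in item 2 has mean $T/(2\ell^2)$ at the true shift and $0$ at every other shift. The randomness attached to one frame index affects at most $m'+1$ terms. By McDiarmid's inequality, the true shift is chosen with probability tending to $1$ as $T\to\infty$.

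Up to $o(1)$ in TV, the averaged law of the observation, given the shift, thus has a simple form. At most $m'$ symbols at the ends are fully observed. Independently of these, the whole frames are independent, and each consists of a fair observed bit and a draw from $\tilde\nu$.

Let $P'$ concatenate independent frames, each a fair bit followed by a draw from $\tilde Q$, with a uniform shift. This process is stationary and ergodic, and does not depend on $T$. For each of the $m'$ alignments, consider the $\kappa$-positive mechanism that reveals the ends and pilots and applies $g_{\tilde\nu}$ to the rest of each whole frame.

The averaged law above is at most a constant, independent of $T$, times the sum of the $m'$ observation laws of $P'$ under these mechanisms. Indeed, each alignment has probability $1/m'$, the whole frames then have the same law, and $\tilde Q$ has full support.

Consistency for $P'$ now forces the estimator to converge in probability to $P'(X_1=1)$ under the averaged law. The true value exceeds this by an amount converging to
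$$\frac{\ell m}{m'}\big(\operatorname{mean}P_\pi-\operatorname{mean}\tilde Q\big),$$
which is greater than $\alpha/8$ for large $\ell$. Fix a large $\ell$. For all large $T$, some realization of the codes and pilots satisfies the claim.

*Step 4: passing to one process.* Let $\mathcal X$ be the closure of $\{\mathcal S(\pi):\operatorname{gap}(\pi)>\alpha/8\}$, a nonempty compact metrizable space. For each $n_0$, consider the processes on which the estimator errs by more than $\alpha/8$ with probability greater than $1/2$, for some $n\ge n_0$ and some $g\in\mathcal G_n(\kappa)$. This set is open, and it is dense in $\mathcal X$ by the claim.

The ergodic processes form a $G_\delta$ set (Parthasarathy, 1961), which is also dense in $\mathcal X$. By Baire's theorem, some ergodic process lies in all these open sets. This contradicts consistency. ∎

**Remark 5.3.** The obstruction does not arise under AMSAR. Suppose that, given $X$ and the earlier indicators, position $t$ is observed with a probability $p_t(O_{1:t-1})\ge\eta$, where $0<\eta<1$. Realize this by first selecting each position independently with probability $\eta$, and observing the others with probability $(p_t-\eta)/(1-\eta)$.

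The selected positions satisfy the hypotheses of Lemma 3.6. Weighting each fully selected occurrence of $w$ by $\eta^{-|w|}/L$ gives an $e^{-cL}$-probe for large $L$, by McDiarmid's inequality. Every stationary process has $C_L=o(L)$, by the proof of Lemma 2.3. So for these mechanisms $\hat f_n$ is consistent for every stationary ergodic process.

## 6 Conclusion

Consistent learning of OOMs does not require missingness to be sequential. MAR and positivity suffice for every ergodic OOM, and they preserve the parametric rate for regular HMMs. They do not suffice for all ergodic processes.

Several questions remain. The block lengths in Algorithm 1 grow very slowly, and we make no claim about its performance at practical sample sizes. We do not know how fast past–future information may grow before consistency becomes impossible. We also do not know whether Theorem 3.9 holds under general MAR when positivity is required only conditionally on $X$ and the earlier missingness indicators.
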